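# Contextual Bandits via Regression: Beyond Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with i.i.d. contexts when the learner fits a misspecified convex class of reward models by least squares. Aiyer, Ganju, Sridharan and Sriraman replaced realizability in active learning by a condition on the decisions that such fits make, and asked whether the same is possible for bandits. We show that it is. Suppose that every reweighted population fit ranks the optimal action first and understates its gaps by at most a factor $L$. Given an oracle with excess risk $B/n$ on $n$ samples, our algorithm has regret $O(L\sqrt{KBT})$ over $T$ rounds with $K$ actions, and makes at most $\log_2T$ oracle calls. For constant $L$ this is the standard realizable bound, although the approximation error may be constant. The FALCON algorithm, given equally accurate fits, can suffer regret $\Omega(T^{3/4})$ under the same condition. We also show that the original binary assumption of Aiyer et al., imposed on each pair of actions with the same factor $L$, gives regret $\tilde O(L\sqrt{K^3BT})$. Finally, for classes of finite pseudo-dimension with a bounded disagreement coefficient, a variant of the first algorithm has polylogarithmic regret whenever the gaps are bounded away from zero.

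## 1. Introduction

In the stochastic contextual bandit problem, pairs $(x_t,r_t)\in\mathcal X\times[0,1]^K$ are drawn i.i.d. for $T\ge2$ rounds, where $K\ge 2$. The learner sees $x_t$, draws an action $a_t$ from its current policy, and observes only $r_t(a_t)$. Write $\eta(x,a)=\mathbb E[r(a)\mid x]$, fix an optimal deterministic policy $\pi^*$, and let $\Delta(x,a)=\eta(x,\pi^*(x))-\eta(x,a)$. A randomized policy $p$ has regret
$$R(p)=\mathbb E_x\sum_a p(a\mid x)\Delta(x,a).$$
The learner's regret $\mathrm{Reg}_T$ is the sum of this quantity over the policies used in the $T$ rounds.

A practical approach is to estimate $\eta$ by regression over a class $\mathcal F$ and to explore each action in inverse proportion to its estimated gap (Abe and Long (1999)). If $\eta\in\mathcal F$ and regression has excess risk $B/n$, this gives regret $O(\sqrt{KBT})$. Foster and Rakhlin (2020) proved this for online oracles, and Simchi-Levi and Xu (2022) proved it for offline oracles with their algorithm FALCON. Foster et al. (2021) gave instance-dependent refinements. When $\eta\notin\mathcal F$, the known bounds for general classes acquire a term proportional to $T$ times the approximation error (Foster et al. (2020); Krishnamurthy et al. (2021); Qin and Zhang (2026)). Algorithms that avoid reward modeling, such as that of Agarwal et al. (2014), need a cost-sensitive classification oracle instead.

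A model can predict rewards poorly and still choose well. Aiyer et al. (2025) built on this observation in active learning. They assumed that on every subdistribution of the inputs, the least-squares fit in a convex class has the Bayes sign and a comparable margin. They asked whether a condition of this kind could support the worst-case and instance-dependent guarantees for contextual bandits. They also noted an obstacle: a bandit algorithm changes the distribution of actions as well as that of inputs.

Extending their assumption to all action distributions does not by itself repair the existing analysis. The population fit moves whenever the policy moves. One fit may overstate a gap and suppress exploration of an action. The next fit may assign that action a small gap, which must now be estimated from too few samples. We show that this effect can cost FALCON regret $\Omega(T^{3/4})$.

Our remedy is to penalize each estimated reward by the inverse of the probability with which the action was last explored. The penalty cancels the estimation error on every action except the one we compare against. What remains is the coverage of that single action, and it obeys a contraction. This yields three results for convex classes.

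1. If every reweighted fit preserves the gaps up to a factor $L$, the regret is $O(L\sqrt{KBT})$, with no eluder dimension or disagreement coefficient. This follows from a bound that holds for every reward distribution (Theorem 8).
2. If the binary assumption of Aiyer et al. holds with factor $L$ for each pair of actions, the regret is $\tilde O(L\sqrt{K^3BT})$ (Theorem 13). This assumption involves subsets of contexts only.
3. Under the first condition and a standard comparison of empirical and population norms, one algorithm retains the worst-case bound and also has regret $\tilde O(L^2\theta KB/\Delta_0)$ when all gaps are at least $\Delta_0$ (Theorem 14). Here $\theta$ is the value function disagreement coefficient.

None of the algorithms needs to know $L$, $\theta$ or $\Delta_0$.

The closest work on bandits is that of Banerjee and Gopalan (2023). They study misspecified parametric models whose fits select the optimal action under all sampling distributions, and analyze $\epsilon$-greedy and LinUCB in that setting. Liu et al. (2023) treat linear models whose error is a small, dimension-dependent fraction of the gap.

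Several of our tools are borrowed. The log-barrier and log-determinant policies are from Foster et al. (2020), and the pairwise policy is a variant of that of Saha and Krishnamurthy (2022). Controlling inverse probabilities of good policies is central to Agarwal et al. (2014). Penalizing poorly covered actions is the pessimism principle of offline learning (Jin et al. (2021)). Accumulating successive fits is standard in policy optimization, which Levy and Mansour (2026) analyze under realizability.

### 1.1. Preliminary Definitions

Throughout, $\mathcal F\subseteq[0,1]^{\mathcal X\times[K]}$ is convex. We assume measurability and the existence of the minimizers below. For a vector $g$ indexed by actions and a distribution $p$ on actions, write $g(p)=\sum_ap(a)g(a)$.

**Definition 1 (Design and Population Fit)** *A design is a function $w:\mathcal X\times[K]\to[0,1]$ that is not almost surely zero. It induces the distribution on pairs $(x,a)$ proportional to $w(x,a)\,d\mathcal D_{\mathcal X}(x)$, where $\mathcal D_{\mathcal X}$ is the law of the context. We write $\|\cdot\|_w$ for its $L_2$ norm. The population fit $f_w$ minimizes $\|f-\eta\|_w$ over $\mathcal F$, and its gaps are*
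$$G_w(x,a)=f_w(x,\pi^*(x))-f_w(x,a).$$

Every policy is a design. By convexity, every $f\in\mathcal F$ satisfies
$$\|f-f_w\|_w^2\le\mathcal E_w(f):=\|f-\eta\|_w^2-\|f_w-\eta\|_w^2.\tag{1}$$

**Definition 2 (Offline Regression Oracle)** *Given $n\le T$ i.i.d. pairs from any design $w$, together with their rewards, the oracle returns $\hat f\in\mathcal F$ such that $n\,\mathcal E_w(\hat f)\le B$ with probability at least $1-\delta$. We take $B\ge\max\{1,\log(1/\delta)\}$.*

Thus $B$ plays the role of $\mathsf{comp}(\mathcal F,\delta,T)$ in Aiyer et al. Least squares gives $B=O(d\log T+\log(1/\delta))$ for pseudo-dimension $d$ (Lee et al. (1998)). It gives $B=\tilde O(T^{\rho/(2+\rho)})$ for uniform metric entropy $\epsilon^{-\rho}$ with $\rho<2$ (Liang et al. (2015)). Neither bound requires realizability.

**Definition 3 (Inverse Gap Weighting)** *For scores $S$ on a nonempty set $A\subseteq[K]$, let $\mathrm{IGW}_A(S)$ be the distribution $p(a)=1/(\lambda-S(a))$ on $A$. Here $\lambda>\max_AS$ is the unique value for which the probabilities sum to one.*

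Averaging $1/p(a)+S(a)=\lambda$ under $p$ gives
$$1/p(a)+S(a)-S(p)=|A|\qquad\text{for all }a\in A.\tag{2}$$

**Definition 4 (Value Function Disagreement Coefficient, Foster et al. (2021))** *Let $\theta(\sigma)$ be the least $\theta\ge1$ such that, for every distribution $\mu$ on $\mathcal X\times[K]$, every $f_0\in\mathcal F$, every $\epsilon>0$ and every $s\ge\sigma$,*
$$\mu\big\{z:\ \exists f\in\mathcal F,\ \|f-f_0\|_{L_2(\mu)}\le\epsilon,\ |f(z)-f_0(z)|>s\big\}\le\theta\epsilon^2/s^2 .$$

## 2. Contextual Bandits via Regression

We begin with the form of the assumption that Aiyer et al. suggest for bandits.

**Assumption 5** *There is a nondecreasing $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ such that, for every design $w$ and almost every $x$,*
$$G_w(x,a)\ge\psi(\Delta(x,a))\qquad\text{whenever } w(x,a)>0\text{ and }w(x,\pi^*(x))>0.$$

Realizability implies the assumption with $\psi(z)=z$. In general, the fits may overstate the gaps by any amount, and different designs may give very different fits.

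The assumption has a simple description that does not mention the squared loss. Call $f$ *faithful* if $f(x,\pi^*(x))-f(x,a)\ge\psi(\Delta(x,a))$ for all $x$ and $a$. Say that $f'$ *dominates* $f$ if $|f'-\eta|\le|f-\eta|$ everywhere.

**Lemma 6** *If every $f\in\mathcal F$ is dominated by a faithful member of $\mathcal F$, then Assumption 5 holds. The converse is true when $\mathcal X$ is finite, $\mathcal D_{\mathcal X}$ has full support and $\mathcal F$ is closed.*

The proof is in Appendix A. In both of the following examples, $\eta$ can be at constant distance from $\mathcal F$.

**Example 1 (Distorted gaps)** Let $\mathcal X$ be a metric space, and let $\mathcal F$ contain all models that are 3-Lipschitz in $x$. Let $f^\circ$ be a 1-Lipschitz model with greedy policy $\pi^*$ and gaps $\Delta^\circ$. Let $\eta$ be any function with $|\eta-f^\circ|\le\alpha\Delta^\circ$, where $\alpha<1$.

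The functions $f^\circ\pm\alpha\Delta^\circ$, truncated to $[0,1]$, belong to $\mathcal F$ and enclose $\eta$. Clipping any $f\in\mathcal F$ between them gives a dominating member of $\mathcal F$ with gaps at least $(1-\alpha)\Delta^\circ$. Since $\Delta\le(1+\alpha)\Delta^\circ$, Assumption 5 holds with $\psi(z)=\frac{1-\alpha}{1+\alpha}z$.

**Example 2 (Policy classes)** Let $\Pi$ be a policy class containing $\pi^*$. Suppose that optimal actions have mean reward at least $b+c$ and all other actions have mean reward at most $b$, where $c>0$. Take $\mathcal F=\{(x,a)\mapsto b+c\,\pi(a\mid x):\pi\in\operatorname{conv}\Pi\}$. The model corresponding to $\pi^*$ dominates all others, so Assumption 5 holds with $\psi(z)=cz$.

Our algorithm differs from ordinary inverse gap weighting in one term.

> **Algorithm 1** Pessimistic Inverse Gap Weighting
>
> Let $p_1$ be uniform and $\gamma_m=\sqrt{K2^m/B}$. For $m=1,2,\dots$, until round $T$:
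>
> 1. Play $p_m$ for $2^m$ rounds.
> 2. Call the oracle on these rounds to obtain $\hat f_m$.
> 3. With $u_m(x,a)=1/p_m(a\mid x)$, define
> $$p_{m+1}(\cdot\mid x)=\mathrm{IGW}_{[K]}\Big(\gamma_m\hat f_m(x,\cdot)-\tfrac18u_m(x,\cdot)\Big).$$

To evaluate $p_m$ at a new context, one evaluates the stored fits there and solves $m-1$ scalar equations. The analysis rests on an inequality for a single context.

**Lemma 7** *Let $p$ have full support on $A\subseteq[K]$, and put $u=1/p$. Let $v,g\in\mathbb R^A$, let $\gamma>0$, and set*
$$e=\gamma^2\sum_{b\in A}p(b)(v(b)-g(b))^2.$$
*For a nonempty $A'\subseteq A$, let $p'=\mathrm{IGW}_{A'}(\gamma v-u/8)$ and $u'=1/p'$. Then every $a\in A'$ satisfies*
$$u'(a)+\gamma\big(g(a)-g(p')\big)\le K+\tfrac14u(a)+2e .$$

**Proof** By the AM-GM inequality, for every $b\in A$,
$$\gamma|v(b)-g(b)|\le\tfrac18u(b)+2\gamma^2p(b)(v(b)-g(b))^2.$$
Write $S=\gamma v-u/8$. For $b\ne a$ we obtain
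$$S(a)-S(b)\ge\gamma\big(g(a)-g(b)\big)-\frac{u(a)+u(b)}8-2e-\frac{u(a)-u(b)}8 .$$
The terms in $u(b)$ cancel, so
$$S(a)-S(b)\ge\gamma\big(g(a)-g(b)\big)-\tfrac14u(a)-2e .$$
This also holds for $b=a$. Average over $b\sim p'$ and apply (2). ■

The target $g$ may change each time the lemma is applied. This lets us state a bound with no assumption on the rewards. For $L\ge1$, define the *decision error*
$$\zeta_L=\sup_p\Big[\mathbb E_x\max_a\big\{\Delta(x,a)-L\,G_p(x,a)\big\}-\tfrac12R(p)\Big]_+,$$
where $p$ ranges over policies with full support. It charges a fit only for understating gaps, and only on average over contexts. It also forgives an amount equal to half the regret of the policy that collected the data.

**Theorem 8** *For every convex $\mathcal F$ and every distribution of contexts and rewards, Algorithm 1 makes at most $\log_2T$ oracle calls. With probability at least $1-\delta\log_2T$,*
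$$\mathrm{Reg}_T\le\inf_{L\ge1}\Big\{44L\sqrt{KBT}+2\zeta_LT\Big\}.$$

**Proof** The oracle is called only after completed epochs, of which there are at most $\log_2T$. Conditionally on the past, the data of epoch $m$ are i.i.d. from the design $p_m$. We work on the event that every call succeeds. By (1),
$$\gamma_m^2\|\hat f_m-f_{p_m}\|_{p_m}^2\le K.$$

Put $V_m=\mathbb E_x\,u_m(x,\pi^*(x))$ and $R_m=R(p_m)$. Apply Lemma 7 with $v=\hat f_m(x,\cdot)$, $g=f_{p_m}(x,\cdot)$ and $a=\pi^*(x)$, and average over $x$:
$$V_{m+1}+\gamma_m\,\mathbb E_x\,G_{p_m}(x,p_{m+1})\le3K+\tfrac14V_m .$$
For any $L\ge1$, the definition of $\zeta_L$ gives
$$R_{m+1}\le L\,\mathbb E_x\,G_{p_m}(x,p_{m+1})+\tfrac12R_m+\zeta_L .$$
Since $\gamma_m$ is increasing, the quantity $Y_m=R_m+LV_m/\gamma_{m-1}$ therefore satisfies
$$Y_{m+1}\le\tfrac12Y_m+3LK/\gamma_m+\zeta_L .$$
We have $Y_1\le1+LK/\gamma_0\le2LK/\gamma_0$. Also $\gamma_m=\sqrt2\,\gamma_{m-1}$ and $11/\sqrt2+3\le11$. Induction gives
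$$R_m\le Y_m\le11LK/\gamma_{m-1}+2\zeta_L .$$
A round $t$ in epoch $m$ has $2^{m-1}\ge t/4$, so its regret is at most $22L\sqrt{KB/t}+2\zeta_L$. Summing over $t$ completes the proof. ■

**Corollary 9** *Suppose that Assumption 5 holds. On the event of Theorem 8:*

1. *If $\psi(z)=z/L$ with $L\ge1$, then $\mathrm{Reg}_T\le44L\sqrt{KBT}$.*
2. *If $\psi(z)=z^\kappa$ with $\kappa>1$, and $T\ge KB$, then $\mathrm{Reg}_T\le46\,T\,(KB/T)^{1/(2\kappa)}$.*

**Proof** The assumption gives $\zeta_L\le\sup_{z\in[0,1]}\{z-L\psi(z)\}$. In the first case this is zero. In the second it is at most $L^{-1/(\kappa-1)}$, and we take $L=(T/KB)^{(\kappa-1)/(2\kappa)}$. ■

For fixed $K$ and $L$, the first bound is optimal up to logarithmic factors over classes of pseudo-dimension $d\le T$. Indeed, realizable problems with $d/2$ contexts and two actions already force regret $\Omega(\sqrt{dT})$, by the lower bound of Auer et al. (2002) in each context.

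The bound is also stable. If each fit violates the condition with $\psi(z)=z/L$ only on contexts of total probability $\nu$, then $\zeta_L\le(1+L)\nu$.

The number of actions can be replaced by the dimension of action features used by the models. The true rewards need not be linear in these features.

**Corollary 10** *Suppose that known features $\phi(x,a)$ span $\mathbb R^k$ at each context, and that every $f\in\mathcal F$ has the form $f(x,a)=\langle\beta_f(x),\phi(x,a)\rangle$. Then a version of Algorithm 1 satisfies Theorem 8 with $2k$ in place of $K$.*

Finally, we show that the standard algorithm does not have these guarantees. We consider the version of FALCON for general offline oracles, which fits $\hat f_m$ on epoch $m$, using the same doubling epochs. With two actions, in epoch $m+1$ it plays the action that $\hat f_m$ ranks second with probability
$$\frac1{2+\gamma_m|\hat f_m(x,1)-\hat f_m(x,2)|},\qquad\gamma_m=c\,2^{m/2}.$$

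**Proposition 11** *Fix any tuning constant $c>0$. For every sufficiently large $T$, there is an instance with four contexts, two actions and a two-dimensional convex class that satisfies Assumption 5 with $\psi(z)=z$. On this instance there are oracle answers, each with $2^m\mathcal E_{p_m}(\hat f_m)\le1$, for which FALCON has regret at least $c'T^{3/4}$. The constant $c'>0$ depends only on $c$.*

Algorithm 1 has regret $O(\sqrt T)$ on this instance for every sequence of answers of that accuracy. Corollary 10 and Proposition 11 are proved in Appendix A.

## 3. Contextual Bandits via Binary Regression

Assumption 5 ranges over action distributions. We now give a reduction that needs only subdistributions of contexts, as in active learning.

For actions $a<b$, consider the binary classification problem with conditional probability
$$\eta_{ab}(x)=\frac{1+\eta(x,a)-\eta(x,b)}2 .$$
Its Bayes classifier says which action is better. Let $\mathcal F_{ab}\subseteq[0,1]^{\mathcal X}$ be a convex class with an oracle as in Definition 2. The following is Assumption 13 of Aiyer et al., with $\psi(z)=z/L$, for each of these problems.

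**Assumption 12** *There is $L\ge1$ such that, for every $a<b$ and every $Q\subseteq\mathcal X$ of positive probability, the least-squares fit $f\in\mathcal F_{ab}$ to $\eta_{ab}$ under $\mathcal D_{\mathcal X}(\cdot\mid Q)$ satisfies, almost surely on $Q$,*
$$\mathbb 1\{f>\tfrac12\}=\mathbb 1\{\eta_{ab}>\tfrac12\}\qquad\text{and}\qquad|f-\tfrac12|\ge|\eta_{ab}-\tfrac12|/L .$$

A component of the reward common to all actions is now unrestricted. However, the pairwise fits need not agree with any ranking of the actions, so we need a policy for antisymmetric scores $S(a,b)=-S(b,a)$.

The map $q\mapsto\mathrm{IGW}_{[K]}(S(\cdot,q))$ is continuous, so it has a fixed point $p$ by Brouwer's theorem. Since $S(p,p)=0$, identity (2) gives
$$1/p(a)+S(a,p)\le K\qquad\text{for all }a.\tag{3}$$
These constraints are convex in $p$, so finding a solution is a convex feasibility problem.

> **Algorithm 2** Pairwise Regression in Epochs
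>
> Let $p_1$ be uniform, $J=\lceil\log_2(3K+3\sqrt T)\rceil$ and $\gamma_m=\sqrt{2^m/(KJB)}$. For $m=1,2,\dots$, until round $T$:
>
> 1. Play $p_m$ for $2^m$ rounds, and put $u_m=1/p_m$.
> 2. For each $a<b$ and $j\in[J]$, let
> $$Q_{abj}=\{x:2^j<u_m(x,a)+u_m(x,b)\le2^{j+1}\}.$$
> Keep each round of the epoch with $x_t\in Q_{abj}$ and $a_t\in\{a,b\}$ independently with probability $2^{-j-1}u_m(x_t,a_t)$. Give it a Bernoulli label with mean $r_t(a)$ if $a_t=a$, and mean $1-r_t(b)$ if $a_t=b$.
> 3. Fit $\hat f\in\mathcal F_{ab}$ to each such sample. On $Q_{abj}$, set $\hat g_{ab}=-\hat g_{ba}=2\hat f-1$. Set $\hat g_{aa}=0$.
> 4. Let $p_{m+1}(\cdot\mid x)$ solve (3) for
> $$S(a,b)=\gamma_m\hat g_{ab}(x)-\tfrac18\big(u_m(x,a)-u_m(x,b)\big).$$

The conversion of rewards into binary labels is similar to that in the offset tree of Beygelzimer and Langford (2009).

**Theorem 13** *Under Assumption 12, with probability at least $1-\delta K^2J\log_2T$, Algorithm 2 satisfies*
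$$\mathrm{Reg}_T\le92L\sqrt{K^3JBT}.$$

**Proof Idea:** After thinning, the two actions are equally likely, and the context has law $\mathcal D_{\mathcal X}(\cdot\mid Q_{abj})$. Every oracle call is therefore a binary regression problem on a subdistribution. The noise in a pairwise estimate is governed by $u_m(x,a)+u_m(x,b)$, so the cancellation in Lemma 7 still occurs. Appendix B gives the full proof.

## 4. Active Contextual Bandits via Regression

We now return to Assumption 5 and consider instances with a gap. We combine Algorithm 1 with elimination, using a separate confidence set for each epoch as Aiyer et al. do. Rewards are requested only at contexts where the best action is still in doubt. Following Foster et al. (2021), we let the learning rate depend on how often this happens.

In this section we also require $B$ to satisfy the following **norm comparison**. For $n\le T$ i.i.d. pairs $z_i$ from any design $w$, with probability at least $1-\delta$, all $f,f'\in\mathcal F$ have the property that each of
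$$n\|f-f'\|_w^2\qquad\text{and}\qquad\sum_{i\le n}(f(z_i)-f'(z_i))^2$$
is at most twice the other plus $B$. For pseudo-dimension $d$, it again suffices to take $B=O(d\log T+\log(1/\delta))$. See Rakhlin et al. (2017) for general classes.

> **Algorithm 3** Pessimistic Inverse Gap Weighting with Elimination
>
> Let $A_1(x)=[K]$ and let $p_1$ be uniform. For $m=1,2,\dots$, until round $T$:
>
> 1. Play $p_m$ for $2^m$ rounds. Request the reward only if $x_t\in Q_m:=\{x:|A_m(x)|>1\}$. Let $z_1,\dots,z_{N_m}$ be the corresponding context-action pairs.
> 2. Fit $\hat f_m$ to these examples, and define
> $$\mathcal F_m=\Big\{f\in\mathcal F:\sum_i(f(z_i)-\hat f_m(z_i))^2\le3B\Big\},\qquad W_m=\sup_{f\in\mathcal F_m}|f-\hat f_m|.$$
> 3. Let $A_{m+1}(x)$ contain those $a\in A_m(x)$ for which
> $$\hat f_m(x,a)+W_m(x,a)\ge\hat f_m(x,b)-W_m(x,b)\quad\text{for all }b\in A_m(x).$$
> 4. Put $M_m=B+N_1+\dots+N_m$, $\gamma_m=\sqrt{KM_m/B}$ and $u_m=1/p_m$. Define
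> $$p_{m+1}(\cdot\mid x)=\mathrm{IGW}_{A_{m+1}(x)}\Big(\gamma_m\hat f_m(x,\cdot)-\tfrac18u_m(x,\cdot)\Big).$$

Each value of $W_m$ requires two convex programs over $\mathcal F$, which we assume are solved exactly.

**Theorem 14** *Suppose that Assumption 5 holds with $\psi(z)=z/L$ for some $L\ge1$, and that $B$ satisfies the norm comparison. With probability at least $1-4\delta\lceil\log_2T\rceil$, Algorithm 3 has regret $O(L\sqrt{KBT})$.*

*Suppose also that, almost surely, $\Delta(x,a)\ge\Delta_0>0$ for all $a\ne\pi^*(x)$. Put $\sigma=\Delta_0/(16L)$, $\theta=\theta(\sigma)$ and $\Lambda=1+2\log(1/\sigma)$. Then, on the same event, the regret and the number $N$ of requested rewards satisfy*
$$\mathrm{Reg}_T=O\Big(\frac{L^2\theta KB}{\Delta_0}\,\Lambda\log^2T\Big),\qquad N=O\Big(\frac{L^2\theta^2KB}{\Delta_0^2}\,\Lambda^2\log^2T\Big).$$

For constant $L$, the regret bound has the same form as the realizable value-based bound of Foster et al. (2021), with the distribution-free coefficient of Definition 4.

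**Proof Idea:** Applying Lemma 7 on $Q_{m+1}$ bounds the regret of the next epoch by $O(L\sqrt{KBM_m})$. Regret is thus governed by the number of requests rather than the number of rounds. The same cancellation shows that every surviving action is well explored, unless the confidence widths at that context are large. The disagreement coefficient limits the probability of such contexts. As a result, $\sqrt{M_m}$ grows by at most a fixed amount in each epoch. Appendix C gives the full proof.

## 5. Discussion

Regression can guide exploration even when its target moves with the policy, provided that each target preserves the gaps. We close with three points on the scope of the results.

1. The proof of Theorem 8 uses convexity only through (1). It applies to any estimator that is accurate, under the logging policy, for some target with small decision error.
2. The contexts are i.i.d. throughout. We do not obtain a reduction to online regression for adversarial contexts, and we do not claim that the dependence on $K$ or $L$ is optimal.
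3. Theorem 13 uses one regression for each pair of actions. We do not settle whether it is enough to assume that a single vector-valued regression, weighting all actions equally, behaves well on subdistributions of contexts.

## Appendix A. Proofs for Section 2

### A.1. Proof of Lemma 6

If a faithful $f'\in\mathcal F$ dominates $f_w$, then $\mathcal E_w(f')=0$. By (1), $f'=f_w$ almost everywhere under the design. This proves the first claim.

For the converse, fix $f\in\mathcal F$ and put
$$d_z(f')=(f'(z)-\eta(z))^2-(f(z)-\eta(z))^2,\qquad z\in\mathcal X\times[K].$$
For $\lambda>0$, let $f_\lambda$ minimize $\sum_z\exp(\lambda d_z(f'))$ over $f'\in\mathcal F$. Its first-order optimality condition is that of least squares with the positive weights $\exp(\lambda d_z(f_\lambda))$. Hence $f_\lambda$ is the fit for a design with full support, and so it is faithful.

Comparison with $f'=f$ gives $d_z(f_\lambda)\le\log(K|\mathcal X|)/\lambda$ for every $z$. Any limit point as $\lambda\to\infty$ is therefore faithful and dominates $f$. ■

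### A.2. Proof of Corollary 10

Fix a context. For a distribution $p$ on actions, let
$$\Sigma_p=\sum_ap(a)\phi(a)\phi(a)^\top,\qquad u_p(a)=\phi(a)^\top\Sigma_p^{-1}\phi(a).$$
In Algorithm 1, replace $1/p$ by $u_p$, and replace $\mathrm{IGW}(S)$ by a maximizer of $S(p)+\log\det\Sigma_p$. The maximizer has invertible $\Sigma_p$, and its optimality condition is
$$u_p(a)+S(a)-S(p)\le k\qquad\text{for all }a.$$
Start with $S=0$, so that $u_1\le k$, and take $\gamma_m=\sqrt{k2^m/(2B)}$.

If $v-g$ is linear in $\phi$, the Cauchy-Schwarz inequality gives
$$\gamma|v(a)-g(a)|\le\sqrt{u_p(a)\,e}\le\tfrac18u_p(a)+2e .$$
Thus Lemma 7 holds with right side $k+u_p(a)/4+4e$. When the oracle succeeds, $4\,\mathbb E_xe\le2k$. The proof of Theorem 8 now applies with $(k,2B)$ in place of $(K,B)$, provided that $\zeta_L$ also covers these policies, which may lack full support.

To check this, let $p^\epsilon$ be the mixture of $p$ with the uniform policy, the latter having weight $\epsilon$. Optimality of $f_{p^\epsilon}$ gives $\mathcal E_p(f_{p^\epsilon})\le\epsilon/(1-\epsilon)$. By (1), along a sequence $\epsilon\to0$ we have $f_{p^\epsilon}\to f_p$ almost everywhere under $p$. Since $\Sigma_p$ is invertible, at almost every context the convergence holds for all actions. Also $R(p^\epsilon)\to R(p)$. By bounded convergence, the expression defining $\zeta_L$ is at most $\zeta_L$ at $p$ as well. ■

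### A.3. Proof of Proposition 11

**The instance.** Let $h=T^{-1/4}\le1/120$. Let $m_0\ge1$ be the first index with $\gamma_{m_0}\ge240$, and set $\epsilon=\min\{c/30,\,2^{-m_0}/8\}$. Contexts $1,2,3$ have probabilities $\epsilon,2\epsilon,5\epsilon$. The fourth context has the remaining probability, and there all true and modeled rewards equal $1/2$.

The models have parameters $s\in[0,1/4]$ and $s'\in[-h,h]$, as follows.

| $x$ | $\eta(x,1)$ | $\eta(x,2)$ | $f(x,1)$ | $f(x,2)$ |
|---|---|---|---|---|
| 1 | $1/2$ | $1/2-h$ | $1/2$ | $1/2-s-s'$ |
| 2 | $h$ | $0$ | $1/2$ | $1/2-h-s$ |
| 3 | $1$ | $3/4$ | $1/2$ | $1/4-s$ |

Action 1 is always optimal. If a design gives mass $w_x$ to $(x,2)$, the squared loss is, up to an additive constant,
$$w_1(s+s'-h)^2+w_2(\tfrac12-h-s)^2+w_3(\tfrac12+s)^2 .$$
At contexts 2, 3 and 4, every model has at least the true gap. If $w_1>0$, a minimizer has $s+s'\ge h$, since otherwise increasing $s'$ reduces the loss. So Assumption 5 holds with $\psi(z)=z$.

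**The cycle.** Minimizing over $s'$ replaces the first term by $w_1(s-2h)_+^2$. Suppose the learning rate is $\gamma\ge240$.

If FALCON uses the model $(s,s')=(0,h)$, then $w_2=2w_1$ and
$$\frac{w_3}{w_1}=\frac{5(2+\gamma h)}{2+\gamma/4}\le\frac{40}\gamma+20h\le\frac13 .$$
The derivative of the loss at $s=1/4$ is $(3w_3-w_1)/2\le0$. The next population fit is therefore $(1/4,-h)$.

If FALCON uses $(1/4,-h)$, then
$$\frac{w_3}{w_2}=\frac52\cdot\frac{2+\gamma(1/4+h)}{2+\gamma/2}\ge\frac54 .$$
The derivative at $s=0$ is positive, so the next population fit is $(0,h)$. In this case $w_1\le5\epsilon/\gamma$. The model $(0,-h)$, which chooses the wrong action at context 1, then has excess risk only $4h^2w_1\le20\epsilon h^2/\gamma$.

**The oracle answers.** For $m\le m_0$, return $(0,h)$. Its excess risk is at most $8\epsilon\le2^{-m}$. After that, return the exact population fits, which alternate between the two models above, with one exception.

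For large $T$, one of the last two complete epochs, say epoch $m+1$, would use $(0,h)$. Return $\hat f_m=(0,-h)$ instead, and return exact fits thereafter. This answer is accurate enough, because $2^m\le T$ and
$$2^m\cdot\frac{20\epsilon h^2}{\gamma_{m-1}}=\frac{20\sqrt2\,\epsilon}{c}\sqrt{\frac{2^m}T}\le1 .$$
Epoch $m+1$ has at least $T/8$ rounds. In it, FALCON plays action 2 at context 1 with probability at least $1/2$. Its regret is at least $\epsilon hT/16=\epsilon T^{3/4}/16$. ■

## Appendix B. Proof of Theorem 13

We use the following consequence of the Chernoff bounds here and in Appendix C. If $N$ is binomial and $B\ge\log(1/\delta)$, then each of
$$\mathbb EN\le2N+2B,\qquad N\le2\,\mathbb EN+2B\tag{4}$$
holds with probability at least $1-\delta$.

**The level sets.** By (3), $u_{m+1}(x,a)\le K+\gamma_m+u_m(x,a)/8$. Since $\gamma_m\le\sqrt T$, induction gives $u_m\le\frac87(K+\sqrt T)$. Also $u_m(x,a)+u_m(x,b)\ge4$. Hence the sets $Q_{abj}$, $j\in[J]$, partition $\mathcal X$ for each pair.

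**Estimation error.** Condition on the history before epoch $m$. Fix $Q=Q_{abj}$ of positive probability, and let $f$ be the population fit on $Q$. Given $x_t\in Q$, a round is kept with action $a$ with probability $2^{-j-1}$, and likewise for $b$. The number $N$ of kept rounds is therefore binomial with mean $2^{m-j}\mathbb P(Q)$. Given $N$, the kept examples are i.i.d., with context law $\mathcal D_{\mathcal X}(\cdot\mid Q)$ and conditional probability $\eta_{ab}$.

Combine (1), the oracle guarantee, the first bound in (4), and $|\hat f-f|\le1$. With probability at least $1-2\delta$,
$$2^{m-j}\,\mathbb E_x\big[\mathbb 1_Q(\hat f-f)^2\big]\le(2N+2B)\,\mathbb E_x\big[(\hat f-f)^2\mid Q\big]\le4B .$$
Take a union bound over epochs, pairs and levels.

Define $g_{ab}$ from the population fits in the same way that $\hat g_{ab}$ is defined from the estimates, and put
$$e(x)=\gamma_m^2\sum_{a<b}\frac{(\hat g_{ab}(x)-g_{ab}(x))^2}{u_m(x,a)+u_m(x,b)} .$$
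Then
$$\mathbb E_xe\le\gamma_m^2\cdot\frac{K^2J}2\cdot\frac{16B}{2^m}=8K.$$

**The recursion.** Let $a^*$ be the optimal action at $x$ with the largest index. If $b>a^*$, then $\eta_{a^*b}(x)>1/2$. If $b<a^*$, then $\eta_{ba^*}(x)\le1/2$. In both cases Assumption 12 gives $g_{a^*b}(x)\ge\Delta(x,b)/L$ almost surely.

By AM-GM,
$$\gamma_m|\hat g_{a^*b}(x)-g_{a^*b}(x)|\le\tfrac18\big(u_m(x,a^*)+u_m(x,b)\big)+2e(x).$$
Consequently, for every $b$,
$$S(a^*,b)\ge\gamma_m\Delta(x,b)/L-\tfrac14u_m(x,a^*)-2e(x).$$
Average over $b\sim p_{m+1}(\cdot\mid x)$, apply (3), and average over $x$. With $V_m=\mathbb E_x\,u_m(x,a^*)$, this gives
$$V_{m+1}+\gamma_mR(p_{m+1})/L\le17K+\tfrac14V_m .$$
Since $V_1=K$, the right side is at most $23K$ by induction. Thus $R(p_{m+1})\le23L\sqrt{K^3JB/2^m}$, which also holds trivially for $m=0$. The regret in round $t$ is at most $46L\sqrt{K^3JB/t}$, and summation proves the theorem. ■

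## Appendix C. Proof of Theorem 14

Let $n_m=2^m\mathbb P_x(Q_m)$ be the conditional mean of $N_m$. For the purpose of counting requests, extend the last epoch to its full length. Write $f_m$ and $\|\cdot\|_m$ for the population fit and the norm of the design $\mathbb 1_{Q_m}p_m$. If $Q_m$ is null, there are no further requests and we end the analysis there.

We work on the event that the oracle guarantee and the norm comparison hold in each completed epoch, and that both bounds in (4) hold in each epoch. It has the claimed probability. On this event,
$$n_m\le2N_m+2B\le2M_m,\qquad n_m\|\hat f_m-f_m\|_m^2\le4B.\tag{5}$$
The norm comparison also shows that $f_m\in\mathcal F_m$, and that every $f\in\mathcal F_m$ satisfies $N_m\|f-\hat f_m\|_m^2\le7B$.

If $\pi^*(x)\in A_m(x)$ and $x\in Q_m$, then by Assumption 5 the action $\pi^*(x)$ maximizes $f_m(x,\cdot)$ on $A_m(x)$, almost surely. Since $f_m\in\mathcal F_m$, it survives. By induction, $\pi^*(x)$ is almost surely never eliminated. In particular, epoch $m$ incurs no regret outside $Q_m$.

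### C.1. Regret in Terms of Requests

Put $\Phi_m=2^m\,\mathbb E_x[\mathbb 1_{Q_m}u_m(x,\pi^*(x))]$. Apply Lemma 7 on $Q_{m+1}\subseteq Q_m$ with $g=f_m(x,\cdot)$ and $a=\pi^*(x)$. Integrate, multiply by $2^{m+1}$, and use (5):
$$\Phi_{m+1}+\frac{\gamma_m}L2^{m+1}R(p_{m+1})\le2Kn_m+\frac{\Phi_m}2+4\gamma_m^2n_m\|\hat f_m-f_m\|_m^2\le20KM_m+\frac{\Phi_m}2 .$$
Since $\Phi_1=2K$ and $M_m$ is nondecreasing, the right side is at most $40KM_m$ by induction. Hence
$$2^{m+1}R(p_{m+1})\le40L\sqrt{KBM_m}.\tag{6}$$

If $2^{m+1}\ge B$, then $M_m\le2^{m+2}$. Otherwise, the regret of epoch $m+1$ is at most $2^{m+1}\le\sqrt{B2^{m+1}}$. In both cases it is $O(L\sqrt{KB2^m})$. Summing over epochs gives the worst-case bound.

### C.2. The Number of Requests

Now assume the gap condition, and define
$$\bar e_j(x)=\mathbb 1_{Q_j}(x)\,\gamma_j^2\sum_ap_j(a\mid x)\,W_j(x,a)^2\,\mathbb 1\{W_j(x,a)>\sigma\}.$$
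If $N_j>0$, Definition 4 with center $\hat f_j$ shows that, under the design of epoch $j$, the event $W_j>s$ has probability at most $7\theta B/(N_js^2)$ for all $s\ge\sigma$. Integrating this tail bounds the mean of $W_j^2\mathbb 1\{W_j>\sigma\}$ by $7\theta\Lambda B/N_j$. This mean is also at most 1, whatever the value of $N_j$. By (5),
$$2^j\,\mathbb E_x\bar e_j\le16\gamma_j^2\theta\Lambda B=16\theta\Lambda KM_j.\tag{7}$$

Fix $x\in Q_{m+1}$ and omit it from the notation. For $j\le m$ and distinct $a,b\in A_j$, AM-GM gives
$$\gamma_j\big(W_j(a)+W_j(b)\big)\le2\gamma_j\sigma+\tfrac18\big(u_j(a)+u_j(b)\big)+2\bar e_j.\tag{8}$$
Let
$$U_j=\max_{a\in A_j}u_j(a),\qquad Z_j=\tfrac14U_j+2\gamma_j\sigma+2\bar e_j,\qquad Z_0=0.$$

If $a\in A_{j+1}$, then $\hat f_j(a)-\hat f_j(b)\ge-W_j(a)-W_j(b)$ for all $b\in A_j$. By (8), the scores $S=\gamma_j\hat f_j-u_j/8$ satisfy $S(a)-S(b)\ge-Z_j$. Identity (2) now gives $U_{j+1}\le K+Z_j$. This also holds for $j=0$, since $U_1=K$. Unrolling the recursion and using $\gamma_j\le\gamma_m$,
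$$Z_m\le\frac K3+\frac83\gamma_m\sigma+2\sum_{j\le m}4^{j-m}\bar e_j .$$

Since $x\in Q_{m+1}$, some $a\ne\pi^*$ survives epoch $m$. Assumption 5 and the elimination rule give
$$16\sigma\le f_m(\pi^*)-f_m(a)\le2\big(W_m(\pi^*)+W_m(a)\big).$$
By (8), $8\gamma_m\sigma\le Z_m$. Combining the two bounds on $Z_m$, almost every $x\in Q_{m+1}$ satisfies
$$16\gamma_m\sigma\le K+6\sum_{j\le m}4^{j-m}\bar e_j(x).$$
Integrate over $Q_{m+1}$ and multiply by $2^{m+1}$. Using (7) and $n_{m+1}\le2n_m\le4M_m$, we obtain
$$16\gamma_m\sigma\,n_{m+1}\le4KM_m+384\,\theta\Lambda KM_m .$$

Set $H=\theta\Lambda\sqrt{KB}/\sigma$. The last inequality gives $n_{m+1}\le25H\sqrt{M_m}$, and then (4) gives $N_{m+1}\le52H\sqrt{M_m}$. Therefore
$$\sqrt{M_{m+1}}\le\sqrt{M_m}+26H .$$
Since $M_1\le B+2$, we conclude that $M_m\le(26mH)^2$ for every $m$.

There are at most $\lceil\log_2T\rceil$ epochs, so $N=O(H^2\log^2T)$. Substituting into (6) gives $\mathrm{Reg}_T=O(L\sqrt{KB}\,H\log^2T)$. With $\sigma=\Delta_0/(16L)$, these are the stated bounds. ■
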